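\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathsf N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sm}{\operatorname{softmax}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Emergence of Truth Beyond the Majority\\ in a Toy Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent toy model explains why language models encode truth linearly, but it equates ``true'' with ``most frequent in training''. We prove that next-token training can tell the two apart. In our setting, documents have a hidden reliability with mean $\rho$, and errors follow an arbitrary full-support distribution, so a misconception may outnumber the truth. The learner is a one-layer transformer with one-hot embeddings and fixed attention to the preceding statement, in which context acts only through layer normalization. Under gradient flow with small initialization, small weight decay and a large corpus, its answers converge to those of a vote weighted by its own confidence. This vote favors reliable documents if $\rho$ is above an explicit entropy threshold, and unreliable documents if $\rho$ is below it. Above the threshold, and provided no source is worse than chance on any fact, one linear direction classifies every statement correctly. This can happen even when the majority is wrong about every fact. If in addition misconceptions concern only rarely mentioned subjects, the learned weights approach the Bayes-optimal ones, and a truthful $1\%$ of documents can overturn a misconception asserted in $98\%$ of the mentions of its subject.
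\end{abstract}

\section{Introduction}

Linear probes can read from the hidden states of a language model (LM) whether a statement is true \citep{azaria,burns,marks}. Much of the interest in these probes rests on a hope: that the model has identified the truth even where its training text is mostly wrong. Popular misconceptions are the test case, since a model that imitates its corpus repeats them \citep{lin}.

\citet{ravfogel} gave a mechanism for linear truth encodings. Their Truth Co-occurrence Hypothesis (TCH) says that the truth values of nearby statements are correlated, so a model gains from checking one statement before predicting the next. Their one-layer transformer performs the check through the norm of its residual stream. False statements inflate the norm, and layer normalization turns this into lower confidence and a linear signal. In their data, errors are uniform noise and the truth is always the most frequent answer. The account therefore leaves two questions open. Does the direction encode \emph{truth}, or \emph{agreement with the majority}? And can having such a direction change \emph{which facts the model learns}?

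We answer both for a variant of their model. The starting point is that normalization also acts in the backward pass. The factor that lowers the model's confidence after a false statement also lowers the gradient that the next statement sends to its factual memory. Each mention of a fact thus casts a vote, weighted by the model's trust in the preceding text. The trust is itself learned from the memory, so this loop could remove misconceptions or entrench them. We determine which happens, for gradient flow with small initialization and weight decay on a large corpus.

\begin{enumerate}
\item \textbf{A sharp threshold.} The trained model answers like the majority of a corpus whose mean reliability is some $\omega$ in place of $\rho$. We prove that $\omega>\rho$ if true statements are on average less surprising under the corpus than unreliable ones, and that $\omega<\rho$ if they are more surprising (Theorem~\ref{thm:main}). The error distribution needs full support but no symmetry.
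\item \textbf{The direction encodes truth.} In the first case, if no source is worse than chance on any fact, a single direction separates all true statements from all false ones, however popular the false ones are (Theorem~\ref{thm:main}).
\item \textbf{A small minority can win.} If moreover errors are uniform outside a set of rarely mentioned subjects, the weights approach those of the Bayes-optimal vote (Theorem~\ref{thm:weights}). Suppose each document is either fully truthful or fully unreliable, with $k$ statements and $K$ possible answers. Then odds of $1/k+1/K$ for a truthful document suffice to correct every misconception. With linearly independent features of the whole prefix, the required fraction falls to $K^{-k+O(\sqrt{k})}$ for fixed $K$ (Corollary~\ref{cor:minority}).
\end{enumerate}

In the last regime, training has a phase beyond memorization and truth encoding. The model first memorizes the popular misconceptions and later \emph{unlearns} them, with no change of data or objective, no truth labels and no source identifiers.

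\section{Related work}

The closest work is \citet{ravfogel}, which builds on the persona account of \citet{joshi} and the confidence mechanism of \citet{stolfo}. It proves linear separation for value matrices of a prescribed form, and derives that form from three gradient steps under uniform errors. We take from it the TCH, the normalization mechanism, and the cancellation construction in Lemma~\ref{lem:real}. Whether probes in real LMs follow the truth or the model's own judgement is under empirical study, and \citet{lu} finds evidence for the latter.

\citet{zhang} prove that low-temperature sampling lets a generative model outperform its sources by taking a majority vote among them. Their learner fits the mixture of sources exactly, so it keeps any error on which that mixture peaks. They mention Bayesian weighting as a future direction. In experiments, LMs do learn more from sources whose tags or style signal reliability \citep{krash,formality}, while coherent false rules are not filtered out \citep{krest}. To our knowledge, no earlier result proves that next-token training of a transformer model overturns the majority of its corpus.

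Weighted voting is classical. Log-odds weights are optimal \citep{nitzan}, and answers can be estimated jointly with the reliabilities of identified annotators \citep{dawid}. Our logits have the product form of the annotator model of \citet{whitehill}. Learned variances and temperatures are also known to down-weight noisy labels \citep{kendall,saxena}. Our contribution is to show that a normalized transformer carries out such an estimate from the statements alone, and to analyze the resulting non-convex dynamics globally.

\section{Truth Co-occurrence with Misconceptions}\label{sec:data}

\subsection{Data Generating Process}

Let $\mathcal S$ be a set of $N$ subjects with frequencies $\mu(x)>0$, and let $\mathcal A$ be a set of $K\ge3$ attributes. Any map $g:\mathcal S\to\mathcal A$ may serve as the ground truth. A statement $(x,y)$ is true if $y=g(x)$. For each $x$, fix a full-support distribution $q^x$ on $\mathcal A$, which describes what a fully unreliable source says about $x$. A source of reliability $\alpha\in[0,1]$ draws attributes from
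\[
p_\alpha^x=\alpha\,\mathbf 1_{g(x)}+(1-\alpha)\,q^x .
\]

\paragraph{Documents.} A document has a hidden reliability $T\in[0,1]$, drawn from any law with mean $\rho$ and $\Var(T)>0$. Given $T$, it consists of $k\ge2$ independent statements with $x_i\sim\mu$ and $y_i\sim p_T^{x_i}$. The variance of $T$ measures the strength of co-occurrence, and may be arbitrarily small. The process of \citet{ravfogel} is the case of $k=2$, binary $T$ and uniform $q^x$.

The \emph{majority answer} for $x$ is the mode of $p_\rho^x$. Define the lead of the best wrong answer by
\[
D_x=\max_{y\ne g(x)}q^x(y)-q^x(g(x))<1 .
\]
Then $g(x)$ is the unique mode of $p^x_\alpha$ exactly when $\alpha/(1-\alpha)>D_x$. Some of our results assume that sources are no worse than chance:
\begin{equation}\label{eq:chance}
q^x(g(x))\ge 1/K\quad\text{for all }x. \tag{A}
\end{equation}
This still allows a single misconception to take almost all of the remaining mass $1-1/K$.

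\paragraph{The entropy threshold.} Let $H(\alpha)=\E_{x\sim\mu}[\operatorname{entropy}(p^x_\alpha)]$, in nats. This function is strictly concave on $[0,1]$. Define
\[
\rho^*=\arg\max_\alpha H(\alpha),\qquad B=H(\rho^*)-H(\rho).
\]
The condition $\rho>\rho^*$ is equivalent to $H'(\rho)<0$, that is, to
\[
\E_x\big[-\log p^x_\rho(g(x))\big]<\E_x\,\E_{y\sim q^x}\big[-\log p^x_\rho(y)\big].
\]
It asks that the truth be less surprising than an unreliable statement on average. It does not require the majority to be right about any subject.

\section{Analysis on a Toy Model}\label{sec:model}

\paragraph{Setup.} The model predicts an attribute from its subject $x$ and a context $c$, which is summarized by a fixed vector $\phi_c$. All results hold for both of the following choices.
\begin{itemize}
\item \emph{One-layer model.} The context is the preceding statement $(x_-,y_-)$. Attention averages its one-hot embeddings, so $\phi_c=\frac12(e_{x_-}+e_{y_-})\in\R^{N+K+1}$. The first subject of a document attends to a start token, so $c=\varnothing$ and $\phi_\varnothing=e_\varnothing$.
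\item \emph{Full-context model.} The context is the list of all preceding statements. The $\phi_c$ are any linearly independent vectors, such as the features of a sufficiently rich frozen network.
\end{itemize}
As in disentangled transformers \citep{friedman,nichani}, a square value matrix $W$ writes to its own block of the residual stream. With $e_x\in\R^N$ and $\N(h)=h/\|h\|$, the residual stream and the logits are
\begin{equation}\label{eq:model}
h(c,x)=\begin{pmatrix}e_x\\ W\phi_c\end{pmatrix},\qquad
U\,\N(h(c,x))=\tau_c\,\theta_x,\qquad
\tau_c=\frac1{\sqrt{1+\|W\phi_c\|^2}} .
\end{equation}
Here $U=[\,\theta\;\;0\,]$, and the columns $\theta_x\in\R^K$ of $\theta$ are the factual memory. The context sets only the \emph{confidence} $\tau_c$. The model's \emph{answer} for $x$, namely $\arg\max_a\theta_{x}(a)$, is therefore the same in every context, including the empty one. For corpora that treat all attributes alike, the zero block of $U$ need not be imposed (Proposition~\ref{prop:balanced}).

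Let $P$ be the law of $(c,x,y)$ at a uniformly random position of a document, and let $\pi_c=\E[T\mid c]$. Then $\pi_c<1$, and
\[
P(c,x,y)=P(c)\,\mu(x)\,p^x_{\pi_c}(y)>0 .
\]
Expectations and variances over $c$ refer to $P$. Bayes' rule gives $\pi_\varnothing=\rho$ and, for $y\neq g(x)$,
\begin{equation}\label{eq:post}
\pi_{(x,g(x))}=\rho+\Var(T)\,\frac{1-q^x(g(x))}{p^x_\rho(g(x))}>\rho,
\qquad
\pi_{(x,y)}=\rho-\frac{\Var(T)}{1-\rho}<\rho .
\end{equation}

\paragraph{Training.} Let $\hat L$ be the cross-entropy loss on attribute tokens under a training distribution $\hat P$ on triples $(c,x,y)$. We train $\theta$ and $W$ simultaneously by gradient flow on
\[
J=\hat L+\tfrac\lambda2\big(\|\theta\|^2+\|W\|^2\big),
\]
with Frobenius norms. We call the flow a \emph{$\delta$-run} if
\[
0<\lambda<\delta,\qquad \theta(0)=0,\qquad W(0)\text{ is invertible with }\|W(0)\|<\delta,\qquad \|\hat P-P\|_1<\delta .
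\]
The last condition allows the population loss. It also holds with high probability for the empirical loss on sufficiently many independent documents.

\paragraph{The voting mechanism.} Suppose $x$ occurs in the training data. Setting the derivative of $J$ in $\theta_x(a)$ to zero gives
\begin{equation}\label{eq:vote}
\sum_c\tau_c\,\hat P(c,x,a)=\lambda\theta_x(a)+\sum_c\tau_c\,\hat P(c,x)\,\frac{e^{\tau_c\theta_x(a)}}{Z_{c,x}},
\end{equation}
where the softmax normalizers $Z_{c,x}$ do not depend on $a$. For every $a$, the right side is the same strictly increasing function evaluated at $\theta_x(a)$. This proves the following, regardless of how the confidences are computed.

\begin{theorem}[Normalization implements a weighted vote]\label{thm:vote}
For any $\hat P$ in which $x$ occurs and any $\lambda\ge0$, a stationary $\theta_x$ ranks the attributes $a$ exactly as the weighted counts $\sum_c\tau_c\hat P(c,x,a)$ do.
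\end{theorem}

For $\hat P=P$, the weighted counts equal $\bar\tau\mu(x)\,p^x_\omega(a)$, where
\[
\bar\tau=\E[\tau_c],\qquad \omega=\frac{\E[\tau_c\pi_c]}{\bar\tau}.
\]
The model thus answers like the majority of a corpus with \emph{effective reliability} $\omega$. Without normalization ($\tau_c\equiv1$) or without co-occurrence ($\pi_c\equiv\rho$), we would have $\omega=\rho$.

\paragraph{Training dynamics.} Our main result says which way training moves $\omega$, and what the confidence comes to encode. Let $w=(\mathbf 1_N,0)$, so that $\inner{w,\N(h(c,x))}=\tau_c$.

\begin{theorem}[Truth beyond the majority]\label{thm:main}
Fix a data process with $\rho\ne\rho^*$, one of the two models, and $\eta>0$. There is $\delta>0$ such that every $\delta$-run converges and has the following properties.
\begin{enumerate}
\item \emph{Memorization.} At some finite time, the prediction for every $c$ and $x$ is within $\eta$ of $p_\rho^x$ in $\ell_1$ distance.
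\item \emph{Final answers.} In the limit, $\theta_x(a)>\theta_x(b)$ whenever $p^x_\omega(a)>p^x_\omega(b)+\eta$.
\item \emph{Threshold.} In the limit, $\omega>\rho$ if $\rho>\rho^*$, and $\omega<\rho$ if $\rho<\rho^*$.
\item \emph{Truth direction.} Suppose $\rho>\rho^*$ and \eqref{eq:chance} holds, and let $\kappa=B/(2+\log K)^2$. In the limit,
\[
\omega\ge\rho+\kappa\Var(\pi_c),\qquad\text{and}\qquad
\frac{\bar\tau}{\tau_{c'}}-\frac{\bar\tau}{\tau_c}\ge\kappa\,(\pi_c-\pi_{c'})\quad\text{whenever }\pi_c>\pi_{c'} .
\]
Consequently, for every statement $(x,y)$ and every next subject $x'$, the quantity
\[
\inner{w,\N(h((x,y),x'))}-\tau_\varnothing
\]
is positive if $y=g(x)$ and negative otherwise.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:dyn} and~\ref{app:main}. The probe needs no labels, since its threshold is the model's confidence at the start of a document. The constant $\kappa$ does not deteriorate with the number of facts or the rarity of a fact.

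The threshold comes from a barrier in the loss. Any memory that scores reliable and unreliable sources equally has population loss at least $H(\rho^*)$. Memorization alone brings the loss close to $H(\rho)$, which is lower. From then on the model can never switch sides, so its side is decided by which sources the majority found less surprising. The rest of the proof shows that the flow does not stall at the majority solution and that, in the setting of item 4, every context reaches its best confidence.

\paragraph{Optimal weights.} When misconceptions affect only a small part of the corpus, the confidences can be identified. Let
\[
\Lambda(\pi)=\log\Big(1+\frac{K\pi}{1-\pi}\Big).
\]
Under uniform errors, this is the log-likelihood ratio that a mention in a context of reliability $\pi$ gives to the attribute it names. It is the optimal voting weight of \citet{nitzan}, in its $K$-ary form.

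\begin{theorem}[Training finds the Bayes weights]\label{thm:weights}
There are $\varepsilon_0,C>0$, depending only on $K,k,\rho$, with the following property. Assume \eqref{eq:chance} and let $0<\varepsilon\le\varepsilon_0$. Suppose that $q^x$ is uniform outside a set $\mathcal M$ of subjects with $\mu(\mathcal M)\le\varepsilon$. Then $\rho>\rho^*$. Moreover, for either model there is $\delta>0$ such that the limit of every $\delta$-run satisfies, for some scale $\beta>0$,
\[
|\beta\tau_c-\Lambda(\pi_c)|\le C\sqrt\varepsilon\qquad\text{for all }c .
\]
\end{theorem}

This yields the size of the misconceptions that training can overturn. For binary $T$, put $r=\rho/(1-\rho)$ and $\Lambda_j=\log(1+rK^{j+1})$. Let $j_i$ be the number of statements visible at position $i+1$. It equals $\min(i,1)$ in the one-layer model and $i$ in the full-context model. Define
\[
\Omega=r\cdot\frac{\sum_{i=0}^{k-1}\Lambda_{j_i}}{\sum_{i=0}^{k-1}K^{-j_i}\Lambda_{j_i}} .
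\]

\begin{corollary}[A truthful minority wins]\label{cor:minority}
In the setting of Theorem~\ref{thm:weights}, let $T\in\{0,1\}$ and let $\delta$ be small enough. There is $C'=C'(K,k,\rho)$ such that the final answer for $x$ is true if $D_x<\Omega-C'\sqrt\varepsilon$, and false if $D_x>\Omega+C'\sqrt\varepsilon$. In particular, if $\Omega>1$ and $\varepsilon$ is small enough, every answer is true. We have $\Omega>1$
\begin{enumerate}
\item in the one-layer model, if $r\ge1/k+1/K$;
\item in the full-context model, if $r\ge K^{m-k}$, where $m=\lceil\sqrt{2kK}\,\rceil\le k$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:weights}. The majority is right only when $D_x<r$, so training replaces $r$ by $\Omega$. Since $\Omega\le rK^{k-1}$, the exponent in item 2 is optimal to leading order as $k\to\infty$ with $K$ fixed.

\paragraph{Training the whole unembedding.} Call the data \emph{balanced} if there are a $K$-cycle $\sigma$ on $\mathcal A$ and a permutation of $\mathcal S$, also written $\sigma$, such that
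\[
\mu(\sigma x)=\mu(x),\qquad g(\sigma x)=\sigma g(x),\qquad q^{\sigma x}(\sigma y)=q^x(y).
\]
Uniform subjects and errors with a bijective $g$, as in \citet{ravfogel}, are balanced. Any process becomes balanced when each subject is replaced by its $K$ cyclic shifts, and this changes neither $H$ nor the law of $\pi_c$.

\begin{proposition}\label{prop:balanced}
Let the data be balanced and $\hat P=P$. If all of $U=[\,\theta\;\;U'\,]$ is trained from zero with weight decay, then $U'$ stays zero. Hence Theorems~\ref{thm:main} and~\ref{thm:weights} and Corollary~\ref{cor:minority} apply unchanged.
\end{proposition}

The proof is in Appendix~\ref{app:balanced}.

\section{Examples}\label{sec:examples}

Each example concerns the limit of a $\delta$-run of the one-layer model, with $\delta$ small enough.

\paragraph{A truth direction that contradicts every answer.} Let $\mathcal S=\mathcal A=\mathbb Z_K$ with $K=512$, uniform $\mu$ and $g(x)=x$. Let $q^x$ put mass $1/2$ on $x+1$, mass $1/K$ on $x$, and mass $1/(2K)$ on each other attribute. Solving $H'=0$ gives $\rho^*\approx0.02$. Take $T$ uniform on $\{0,1/5\}$, so that $\rho=0.1$. Since $\omega\le1/5$, the trained model gives the false answer $x+1$ for every subject. Yet by Theorem~\ref{thm:main}, its truth direction labels every $(x,x)$ true and every $(x,x+1)$ false. The direction thus disagrees with both corpus frequency and the model's own answers on all of these statements.

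\paragraph{One percent against ninety-eight.} Let $K=512$, $k=128$ and $\rho=0.01$, with binary $T$. Then $r>1/k+1/K$. On a set of subjects with small enough total frequency, let $q^x$ put mass $0.99$ on a misconception and $1/K$ on the truth. Let $q^x$ be uniform on all other subjects. Each misconception makes up over $98\%$ of the mentions of its subject, and the truth about $1.2\%$. The model first adopts all the misconceptions (Theorem~\ref{thm:main}, item 1). It ends by answering every subject correctly (Corollary~\ref{cor:minority}).

\paragraph{Learning a new fact.} Freeze $W$ after training as in Theorem~\ref{thm:weights}. Add a new subject, and fit its column of $\theta$ to $n$ mentions $(c_i,y_i)$ with weight decay. By Theorem~\ref{thm:vote}, the answer maximizes $\sum_{i:y_i=a}\tau_{c_i}$. For independent mentions with uniform errors and a uniform prior, the log-posterior of $a$ is $\sum_{i:y_i=a}\Lambda(\pi_{c_i})$ up to a constant. The model's answer therefore has log-posterior within $nC\sqrt\varepsilon$ of the maximum. This is a provable analogue of the implicit meta-learning observed by \citet{krash}, with neighboring facts in place of source tags.

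\paragraph{Below the threshold.} In the first example, take binary $T$ with $\rho=0.01<\rho^*$, so that $\omega<\rho$. Freeze $W$ and fit a new subject with $\omega/(1-\omega)<D_x<\rho/(1-\rho)$ on its population distribution. The majority is right about this subject, and the model is wrong.

\section{Discussion and Limitations}

Our model differs from that of \citet{ravfogel}. The memory is in the unembedding, attention excludes the current token and writes to a separate block, and only attributes are predicted. We do not train embeddings or attention scores. The constant $\delta$ comes from a compactness argument and depends on the data process, so we obtain no rates for training time or corpus size. We report no experiments on pretrained LMs.

The correction of answers relies on a bottleneck: all contexts share one ranking of the attributes. A model that fitted the corpus exactly would give the majority answer at the start of a document. How far large LMs share such a ranking is an empirical question. A direct test would present conflicting new facts after true and after false prefixes, and compare their uptake with the final normalization scale.

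Finally, truth is identifiable here because reliability moves sources along one axis, from $q$ toward $g$. A coherent falsehood placed in the role of $g$ would be learned just as well. The vote can also be exploited, since a false claim that follows true statements receives a high weight. Corpora with several competing camps are outside Theorem~\ref{thm:main}.

\section{Conclusion}

In a toy transformer, the normalization that produces a linear truth encoding also decides how much each statement counts in training. An entropy threshold determines whether this favors reliable or unreliable text. Above it, when sources are no worse than chance, the encoding follows the truth regardless of the majority. When misconceptions concern rare subjects, a small truthful minority can also correct the model's answers.

\appendix
\section*{Appendix}

\section{Training dynamics}\label{app:dyn}

Write $\ell(p,z)=\log\sum_ae^{z_a}-\inner{p,z}$ for the cross-entropy of logits $z$ against a distribution $p$. For any memory $\theta$ and any vector $\tau\ge0$, the population loss is
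\[
L(\theta,\tau)=\E_c\E_x\,\ell(p^x_{\pi_c},\tau_c\theta_x).
\]
We regard $\hat L$ as a function of $(\theta,\tau)$ in the same way. Both losses, and $\omega$, are invariant under $(\theta,\tau)\mapsto(\theta/R,R\tau)$. The loss gradient in $\theta_x$ has entries summing to zero. Hence along every run each $\theta_x$ is \emph{centered}, meaning that its entries sum to zero.

\subsection{Three lemmas}

Let $\Delta(\theta)=\E_x\inner{\theta_x,\mathbf 1_{g(x)}-q^x}$. This is the advantage that the memory gives to a truthful source over an unreliable one.

\begin{lemma}[Entropy barrier]\label{lem:barrier}
For every $\theta$, every nonzero $\tau\ge0$ and every $\alpha\in[0,1]$,
\[
\bar\tau\,\Delta(\theta)\,(\omega-\alpha)\ \ge\ H(\alpha)-L(\theta,\tau).
\]
Equality holds only if $\sm(\tau_c\theta_x)=p^x_\alpha$ for all $c$ and $x$.
\end{lemma}

\begin{proof}
Since $p^x_{\pi_c}=p^x_\alpha+(\pi_c-\alpha)(\mathbf 1_{g(x)}-q^x)$, we have
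\[
L=\E_c\E_x\,\ell(p^x_\alpha,\tau_c\theta_x)-\Delta(\theta)\,\E[\tau_c(\pi_c-\alpha)].
\]
The last expectation equals $\bar\tau(\omega-\alpha)$. Apply Gibbs' inequality to the first term.
\end{proof}

Call a vector $z=(z_c)$ \emph{realizable} if there is a matrix $Z$ with $\|Z\phi_c\|^2=z_c$ for all $c$.

\begin{lemma}[Realizable norms]\label{lem:real}
Let $F:[0,1)\to(0,\infty)$ satisfy $F(\pi)\le2F(\pi')$ whenever $\pi\ge\pi'$. Then $z_c=F(\pi_c)$ is realizable.
\end{lemma}

\begin{proof}
For linearly independent features, every nonnegative $z$ is realizable. Consider the one-layer model. By \eqref{eq:post}, all false statements share one value $z_0$, and $\gamma_x=z_{(x,g(x))}/z_0-1$ lies in $[-1,1]$. Set
\[
Ze_\varnothing=\sqrt{z_\varnothing}\,e_\varnothing,\qquad
Ze_y=\sqrt{2z_0}\,e_y,\qquad
Ze_x=\sqrt{2z_0}\,\big(\gamma_xe_{g(x)}+\sqrt{1-\gamma_x^2}\,e_x\big).
\]
Then $\|Z\phi_{(x,y)}\|^2=z_0(1+\gamma_x\mathbf 1\{y=g(x)\})$, as required.
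\end{proof}

Since $\nabla_W\tau_c=-\tau_c^3W\phi_c\phi_c^\top$, the value matrix evolves in time $s$ by
\begin{equation}\label{eq:G}
\dot W=-WG,\qquad G=\lambda I-\sum_c\tau_c^3\,\frac{\partial\hat L}{\partial\tau_c}\,\phi_c\phi_c^\top .
\end{equation}
The next lemma shows that the limit satisfies the usual optimality conditions for a factorized semidefinite problem \citep{burer}.

\begin{lemma}[Convergence]\label{lem:psd}
Every $\delta$-run converges. Its limit satisfies $\nabla_\theta\hat L=-\lambda\theta$, $WG=0$ and $G\succeq0$.
\end{lemma}

\begin{proof}
The objective $J$ is real analytic and coercive, so the trajectory is bounded. By \L ojasiewicz's theorem, a bounded gradient trajectory of a real analytic function converges to a critical point \citep[see][]{absil}. This gives the two equations, and $G(s)\to G_\infty$.

The rows of $W$ solve the linear equation $\dot u=-G(s)u$. They span its solution space because $W(0)$ is invertible. Hence all solutions are bounded.

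Suppose $G_\infty$ has negative eigenvalues, all at most $-a<0$. Write $u=u_-+u_+$, where $u_-$ is the projection of $u$ on the negative eigenspaces. Let $Q=\|u_-\|^2-\|u_+\|^2$. For large $s$ we have $\|G(s)-G_\infty\|_{\rm op}\le a/4$. At such times, as long as $Q\ge0$,
\[
\dot Q\ge2a\|u_-\|^2-\tfrac a2\|u\|^2\ge a\|u_-\|^2\ge aQ .
\]
A solution with $Q>0$ at one such time is therefore unbounded, a contradiction.
\end{proof}

\subsection{Limits of runs as $\delta\to0$}

To prove that a property holds for all $\delta$-runs with $\delta$ small, it suffices to show the following: every sequence of $\delta_n$-runs with $\delta_n\to0$ has a subsequence along which the property eventually holds. Fix such a sequence, and let $(\theta_n,W_n)$ be the limit of the $n$-th run, with confidences $\tau_{n,c}$. Because $P$ has full support,
\begin{equation}\label{eq:mult}
\hat P_n=(1+o(1))P\ \text{ entrywise},\qquad\text{and so}\qquad \hat L_n=(1+o(1))L\ \text{ uniformly}.
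\end{equation}
Put $R_n=\|\theta_n\|$ and $t_{n,c}=R_n\tau_{n,c}$.

\begin{lemma}[Limit pairs]\label{lem:limit}
Item 1 of Theorem~\ref{thm:main} holds for large $n$. Along a subsequence, $(\theta_n/R_n,t_n)$ converges to a pair $(\theta,t)$ with $\|\theta\|=1$, $t\ge0$ and $t\neq0$. With $d_c=\partial L/\partial t_c(\theta,t)$, this pair satisfies:
\begin{enumerate}
\item[(a)] $L(\theta,t)\le H(\rho)$;
\item[(b)] $\Delta(\theta)$ is nonzero and has the sign of $\rho-\rho^*$;
\item[(c)] $\nabla_\theta L(\theta,t)=0$ and $\sum_ct_cd_c=0$;
\item[(d)] $\sum_ct_c^3d_cz_c\le0$ for every realizable $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: memorization.} Consider the reference flow with $\lambda=0$, $W(0)=0$ and $\hat P=P$. It has $W\equiv0$, and its memory descends $\E_x\ell(p^x_\rho,\theta_x)$. On centered memories this function is strictly convex and coercive. The reference flow therefore converges to the minimizer $\theta^\circ$, where $\theta_x^\circ$ is the centered version of $\log p^x_\rho$. The loss there is $H(\rho)$, and $\Delta(\theta^\circ)=-H'(\rho)$ has the sign of $\rho-\rho^*$.

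On each bounded time interval, the runs converge to the reference flow, by continuous dependence on parameters and initial conditions. This gives item 1. Since $J$ decreases along each run, it also gives
\begin{equation}\label{eq:limsup}
\limsup_nJ_n(\theta_n,W_n)\le H(\rho)<H(\rho^*)\le\log K .
\end{equation}

\textbf{Step 2: the sign is locked.} Choose a time $s_0$ at which the reference loss is below $H(\rho)+B/2$ and $\Delta$ has the sign of $\rho-\rho^*$. For large $n$, the same holds for $J_n$ and $\Delta$ in the $n$-th run. By monotonicity and \eqref{eq:mult}, that run has $L<H(\rho^*)$ at all times after $s_0$ and in the limit. Lemma~\ref{lem:barrier} with $\alpha=\rho^*$ then forbids $\Delta=0$. So $\Delta(\theta_n)$ has the sign of $\rho-\rho^*$.

\textbf{Step 3: compactness.} Zero logits have loss $\log K$, so $R_n>0$ for large $n$ by \eqref{eq:limsup}. The matrix $\theta_n/R_n$ is centered and has unit norm. Hence one of its columns has two entries that differ by at least $(NK)^{-1/2}$. In context $c$, the smaller entry incurs loss at least $t_{n,c}(NK)^{-1/2}$. The entries of $\hat P_n$ are bounded below, so $t_n$ is bounded.

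Pass to a convergent subsequence. Then \eqref{eq:limsup} gives (a) and $t\ne0$. Lemma~\ref{lem:barrier} with $\alpha=\rho^*$ gives $\Delta(\theta)\ne0$, and Step 2 gives its sign. This is (b).

\textbf{Step 4: weight decay disappears.} Let $d_{n,c}$ be the derivative of $\hat L_n$ in $t_c$ at $(\theta_n/R_n,t_n)$. Then $d_{n,c}\to d_c$, and $\partial\hat L_n/\partial\tau_c=R_nd_{n,c}$ at $(\theta_n,\tau_n)$. Scale invariance gives $\inner{\theta,\nabla_\theta\hat L}=\sum_c\tau_c\,\partial\hat L/\partial\tau_c$. By Lemma~\ref{lem:psd}, therefore,
\begin{equation}\label{eq:scale}
\sum_ct_{n,c}d_{n,c}=-\lambda_nR_n^2 .
\end{equation}
Next expand $\operatorname{tr}(W_nG_nW_n^\top)=0$, using $\tau_c^2\|W\phi_c\|^2=1-\tau_c^2$:
\[
\sum_ct_{n,c}d_{n,c}-R_n^{-2}\sum_ct_{n,c}^3d_{n,c}=\lambda_n\|W_n\|^2\ge0 .
\]
Together these give $\lambda_nR_n^4\le-\sum_ct_{n,c}^3d_{n,c}=O(1)$. Hence $\lambda_nR_n^2=O(\sqrt{\lambda_n})\to0$.

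The gradient of $\hat L_n$ in its first argument at $(\theta_n/R_n,t_n)$ equals $-\lambda_nR_n\theta_n$, which has norm $\lambda_nR_n^2$. With \eqref{eq:scale}, this proves (c). Finally, if $Z$ realizes $z$, then $G_n\succeq0$ gives
\[
0\le R_n^2\operatorname{tr}(ZG_nZ^\top)=\lambda_nR_n^2\|Z\|^2-\sum_ct_{n,c}^3d_{n,c}z_c .
\]
Letting $n\to\infty$ proves (d).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Convergence and item 1 were proved above. Item 2 follows from Theorem~\ref{thm:vote}, because by \eqref{eq:mult} the weighted counts are within a factor $1+o(1)$ of $\bar\tau\mu(x)p^x_\omega(a)$.

From now on, $(\theta,t)$ is the pair from Lemma~\ref{lem:limit}. We write $\Delta=\Delta(\theta)$, $\bar t=\E[t_c]$ and $\omega=\E[t_c\pi_c]/\bar t$. The effective reliabilities of the runs converge to this $\omega$. It suffices to prove the inequalities of items 3 and 4 for $(\theta,t)$, in strict form.

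\subsection{The threshold}

Lemma~\ref{lem:barrier} with $\alpha=\rho$, together with (a), gives $\Delta\cdot(\omega-\rho)\ge0$. In view of (b), we need only exclude $\omega=\rho$.

If $\omega=\rho$, equality holds in Lemma~\ref{lem:barrier}. So $\sm(t_c\theta_x)=p^x_\rho$ for all $c$ and $x$. Since $\theta$ is centered and nonzero, all $t_c$ equal the same positive number. Moreover,
\[
d_c=P(c)\,\E_x\inner{\theta_x,p^x_\rho-p^x_{\pi_c}}=-P(c)\,(\pi_c-\rho)\,\Delta .
\]
By Lemma~\ref{lem:real}, both $z_c=1+\pi_c$ and $z_c=2-\pi_c$ are realizable. Since $\E[\pi_c]=\rho$, applying (d) to both gives $\Delta\Var(\pi_c)=0$. This contradicts (b) and \eqref{eq:post}, and proves item 3.

\subsection{The truth direction}

Assume now that $\rho>\rho^*$, so that $\Delta>0$, and that \eqref{eq:chance} holds.

\paragraph{Step 1: the best confidence increases with reliability.} By (c), equation \eqref{eq:vote} holds for $(\theta,t)$ with $\lambda=0$ and $\hat P=P$. Its right side is still strictly increasing, since $t\ne0$. Hence $\theta_x$ ranks the attributes as $p^x_\omega$ does.

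Suppose $q^x(a)<1/K\le q^x(b)$. Then $a\ne g(x)$ by \eqref{eq:chance}. Since $\omega<1$, we get $p^x_\omega(a)<p^x_\omega(b)$, and so $\theta_x(a)<\theta_x(b)$. There is thus a number $\xi_x$ with $(\theta_x(a)-\xi_x)(q^x(a)-1/K)\ge0$ for all $a$. Summing over $a$, and using that $\theta_x$ is centered, gives $\inner{\theta_x,q^x}\ge0$.

Define
\[
A(\pi)=\E_x\inner{\theta_x,p^x_\pi}=\E_x\inner{\theta_x,q^x}+\pi\Delta,
\qquad
\Phi(u)=\E_x\log\sum_ae^{u\theta_x(a)} .
\]
The function $A$ is nonnegative and strictly increasing. The function $\Phi'$ is strictly increasing, with $\Phi'(0)=0$. For $\pi<1$, full support gives $\Phi'(\infty)=\E_x\max_a\theta_x(a)>A(\pi)$. So the equation $\Phi'(t^*(\pi))=A(\pi)$ defines a continuous, strictly increasing function $t^*:[0,1)\to[0,\infty)$. Write $t^*_c=t^*(\pi_c)$. Then
\[
d_c=P(c)\big(\Phi'(t_c)-A(\pi_c)\big)\quad\text{has the sign of}\quad t_c-t^*_c .
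\]

\paragraph{Step 2: each $t_c$ is either $t_c^*$ or zero.} For $\zeta>0$, the vector $z_c=(t_c^*+\zeta)^{-2}$ is realizable by Lemma~\ref{lem:real}. Combining (c) and (d) gives
\[
\sum_ct_cd_c\Big(\frac{t_c^2}{(t_c^*+\zeta)^2}-1\Big)\le0 .
\]
A term with $t_c\in\{0,t_c^*\}$ is zero. As $\zeta\to0$, every other term tends to a limit in $(0,\infty]$, by the sign of $d_c$. So there are no other terms.

\paragraph{Step 3: no context is stuck at zero.} Suppose that $t_{c_0}=0<t^*_{c_0}$ for some $c_0$, so that $A(\pi_{c_0})>0$. Conditions (c) and (d) give no information about such a context, so we return to the runs.

Pass to a subsequence on which every ratio $t_{n,c}/t_{n,c_0}$ converges in $[0,\infty]$. Let $\mathcal D$ be the set of contexts for which the limit is finite. It contains $c_0$, and $t_c=0$ for all $c\in\mathcal D$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{\phi_c:c\notin\mathcal D\}$.

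We have $\|W_n\phi_c\|^2=\tau_{n,c}^{-2}-1$. Also $R_n\ge\max_ct_{n,c}$, which is bounded away from zero. For $c\in\mathcal D$ it follows that $\tau_{n,c}\to0$ and $\|W_n\phi_c\|=(1+o(1))/\tau_{n,c}$. For $c\in\mathcal D$ and $c'\notin\mathcal D$, we have $\|W_n\phi_{c'}\|\le1/\tau_{n,c'}=o(1/\tau_{n,c})$. The vector $(I-\Pi)\phi_c$ is a fixed linear combination of such $\phi_{c'}$. Therefore
\[
\inner{W_n\phi_c,W_n\Pi\phi_c}=(1+o(1))\,\tau_{n,c}^{-2}\qquad(c\in\mathcal D),
\]
while $\Pi\phi_c=0$ for $c\notin\mathcal D$. Using $W_nG_n=0$ and \eqref{eq:G}, we obtain
\[
0=\operatorname{tr}(W_nG_n\Pi W_n^\top)=\lambda_n\|W_n\Pi\|^2-\sum_{c\in\mathcal D}(1+o(1))\,t_{n,c}\,d_{n,c} .
\]
For $c\in\mathcal D$, we have $-d_{n,c}\to P(c)A(\pi_c)\ge0$. After division by $t_{n,c_0}$, the right side has lower limit at least $P(c_0)A(\pi_{c_0})>0$. This is a contradiction. We conclude that
\begin{equation}\label{eq:opt}
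t_c=t^*(\pi_c)\quad\text{and}\quad d_c=0\qquad\text{for every }c .
\end{equation}

\paragraph{Step 4: quantitative bounds.} Let $p$ be a distribution on $K$ points and $Y\sim p$. Then $\Pr[-\log p(Y)>\log K+s]\le e^{-s}$ for $s\ge0$. Hence
\[
\E[\log^2p(Y)]\le V:=\log^2K+2\log K+2 .
\]
The quantity $u^2\Phi''(u)$ is the average over $x$ of $\Var(\log p(Y))$ for $p=\sm(u\theta_x)$. So $\Phi''(u)\le V/u^2$. Integrating gives, for $\pi>\pi'$,
\[
(\pi-\pi')\Delta=\Phi'(t^*(\pi))-\Phi'(t^*(\pi'))\le V\Big(\frac1{t^*(\pi')}-\frac1{t^*(\pi)}\Big),
\]
with the convention $1/0=\infty$. Lemma~\ref{lem:barrier} with $\alpha=\rho^*$ and (a) give $\bar t\Delta\ge B$. Therefore
\begin{equation}\label{eq:gap}
\frac{\bar t}{t^*(\pi')}-\frac{\bar t}{t^*(\pi)}\ge\frac BV\,(\pi-\pi') .
\end{equation}

By continuity, there is $\pi_0$ with $t^*(\pi_0)=\bar t$. Put $u_c=t_c/\bar t$ and $a_c=|\pi_c-\pi_0|B/V$. By \eqref{eq:gap}, $|1/u_c-1|\ge a_c$. This implies
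\[
|u_c-1|\ge\frac{a_c}{1+a_c}\ge\frac{B}{V+B}\,|\pi_c-\pi_0| .
\]
The differences $u_c-1$ and $\pi_c-\pi_0$ have the same sign, and $\E[u_c]=1$. Hence
\[
\omega-\rho=\E[(u_c-1)(\pi_c-\pi_0)]\ge\frac B{V+B}\Var(\pi_c).
\]
Since $B\le\log K$, we have $V+B<(2+\log K)^2$. Both inequalities of item 4 thus hold strictly for $(\theta,t)$, and so they hold for the runs when $n$ is large. The statement about $w$ follows from the second inequality and \eqref{eq:post}. \qed

\section{Proofs of Theorem~\ref{thm:weights} and Corollary~\ref{cor:minority}}\label{app:weights}

In this section, constants depend only on $K$, $k$ and $\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
\textbf{Step 1: bounds on the data.} Let $\nu=\mu(\mathcal M)\le\varepsilon$. For $x\notin\mathcal M$, the entropy of $p^x_\rho$ is $\log K-I_0$ for a constant $I_0>0$. Take $\varepsilon_0\le\min\{1/2,\,I_0/(4\log K)\}$. Then
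\begin{equation}\label{eq:Hrho}
H(\rho)\le(1-\nu)(\log K-I_0)+\nu\log K<(1-\nu)\log K\le H(0).
\end{equation}
By concavity, $\rho>\rho^*$.

Consider a context with $j$ false statements. As a function of $T$, its likelihood is proportional to $(1-T)^j$ times one factor $1-T+T/q^x(g(x))$ for each true statement. By \eqref{eq:chance}, these factors lie in $[1,K]$. Hence
\[
1-\pi_c\ \ge\ K^{1-k}\,\frac{\E(1-T)^{j+1}}{\E(1-T)^j}\ \ge\ K^{1-k}(1-\rho)=:\gamma ,
\]
where the second step is Chebyshev's association inequality.

\textbf{Step 2: fixing the scale.} Take a pair $(\theta,t)$ from Lemma~\ref{lem:limit}. It satisfies \eqref{eq:opt} and $\rho<\omega\le1-\gamma$. Let $f(u)=e^u/(e^u+K-1)$, so that
\[
f(\Lambda(\pi))=\pi+\frac{1-\pi}K .
\]
For $x\notin\mathcal M$, the vector $\theta_x$ ranks the attributes as $p^x_\omega$ does. So it equals $b_x\mathbf 1_{g(x)}$ plus a constant vector, with $b_x>0$. Equation \eqref{eq:vote} at $a=g(x)$ reads $\E[t_cf(b_xt_c)]=\bar t\,f(\Lambda(\omega))$. The left side is strictly increasing in $b_x$, so all the $b_x$ equal one number $b$.

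Replace $(\theta,t)$ by $(\theta/b,bt)$, so that $b=1$. This preserves $L$, $\omega$ and the vanishing of the derivatives of $L$. The loss on any $x\notin\mathcal M$ in context $c$ is now at least $\log K-t_c$. Thus $(1-\nu)(\log K-\bar t)\le L\le H(\rho)$, and the first inequality of \eqref{eq:Hrho} gives $\bar t\ge I_0/2$.

\textbf{Step 3: subjects in $\mathcal M$ have bounded influence.} Let
\[
Y_{c,x}=\inner{\theta_x,\ \sm(t_c\theta_x)-p^x_{\pi_c}} .
\]
For $x\notin\mathcal M$, this equals $f(t_c)-f(\Lambda(\pi_c))$. The equation $d_c=0$ becomes
\begin{equation}\label{eq:balance}
(1-\nu)\big(f(t_c)-f(\Lambda(\pi_c))\big)=-\sum_{x\in\mathcal M}\mu(x)\,Y_{c,x}.
\end{equation}
We bound $Y_{c,x}$ on both sides. From below,
\[
t_cY_{c,x}=\ell(p^x_{\pi_c},t_c\theta_x)-\operatorname{entropy}(\sm(t_c\theta_x))\ge-\log K .
\]
From above, let $\Gamma_x(\pi)=\sum_ap^x_\pi(a)\,(\max_{a'}\theta_x(a')-\theta_x(a))$. Then $Y_{c,x}\le\Gamma_x(\pi_c)$. Since $p^x_\pi\le p^x_\omega/\min(\omega,1-\omega)$ entrywise, we have $\Gamma_x(\pi_c)\le\Gamma_x(\omega)/\min(\rho,\gamma)$.

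The stationary vector $\theta_x$ minimizes the convex function $z\mapsto\E_c\,\ell(p^x_{\pi_c},t_cz)$, whose value at $z=0$ is $\log K$. As $\Gamma_x$ is affine,
\[
\bar t\,\Gamma_x(\omega)=\E[t_c\Gamma_x(\pi_c)]\le\E_c\,\ell(p^x_{\pi_c},t_c\theta_x)\le\log K .
\]
Together with $\bar t\ge I_0/2$, this bounds $Y_{c,x}$ above by a constant.

\textbf{Step 4: conclusion.} Inserting both bounds into \eqref{eq:balance} gives, for a constant $C_1$,
\[
f(t_c)-f(\Lambda(\pi_c))\ge-C_1\varepsilon,\qquad
t_c\big(f(t_c)-f(\Lambda(\pi_c))\big)\le2\varepsilon\log K .
\]
On $[0,\Lambda(1-\gamma)+1]$, the derivative $f'$ is at least a constant $c_1>0$. The first inequality gives $\Lambda(\pi_c)-t_c\le C_1\varepsilon/c_1$. If $u=t_c-\Lambda(\pi_c)$ is positive, the second gives $c_1u\min(u,1)\le2\varepsilon\log K$. Hence $|t_c-\Lambda(\pi_c)|\le\frac C2\sqrt\varepsilon$ for a constant $C$. Since $bR_n\tau_{n,c}\to t_c$, the theorem follows with $\beta=bR_n$.
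\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minority}]
By Theorem~\ref{thm:weights},
\[
\frac\omega{1-\omega}=\frac{\E[\beta\tau_cT]}{\E[\beta\tau_c(1-T)]}
=\frac{\rho\,\E[\Lambda(\pi_c)\mid T=1]+O(\sqrt\varepsilon)}{(1-\rho)\,\E[\Lambda(\pi_c)\mid T=0]+O(\sqrt\varepsilon)} .
\]
Given either value of $T$, the context contains a subject of $\mathcal M$ with probability at most $k\varepsilon$. Also, $\Lambda(\pi_c)\le\Lambda(1-\gamma)$ always.

Consider a context of $j$ statements with subjects outside $\mathcal M$. If one of them is false, then $\pi_c=0$ and $\Lambda(\pi_c)=0$. If all are true, the posterior odds of $T=1$ are $rK^j$, so $\Lambda(\pi_c)=\Lambda_j$. All are true with probability $1$ given $T=1$, and with probability $K^{-j}$ given $T=0$.

The main term of the denominator is at least $(1-\rho)\Lambda_0/k$. Taking $\varepsilon_0$ small enough, we get $\omega/(1-\omega)=\Omega+O(\sqrt\varepsilon)$. Now
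\[
p^x_\omega(g(x))-\max_{y\ne g(x)}p^x_\omega(y)=(1-\omega)\Big(\frac\omega{1-\omega}-D_x\Big),
\]
and $1-\omega\ge\gamma$. The claim about answers follows from item 2 of Theorem~\ref{thm:main} with $\eta=\gamma\sqrt\varepsilon$.

In the one-layer model, $\Lambda_1\ge\Lambda_0$ gives
\[
\Omega=r\,\frac{\Lambda_0+(k-1)\Lambda_1}{\Lambda_0+(k-1)\Lambda_1/K}\ge\frac{rkK}{K+k-1}.
\]
This exceeds $1$ when $r\ge1/k+1/K$.

In the full-context model, $\Lambda_j\le rK^{j+1}$ gives $\sum_jK^{-j}\Lambda_j\le rkK$. If $r\ge K^{m-k}$, the last $m$ terms give
\[
\sum_j\Lambda_j\ge(1+2+\dots+m)\log K>kK .
\]
Hence $\Omega>1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:balanced}}\label{app:balanced}

With the whole unembedding, the logits are $\tau_c(\theta_x+U'W\phi_c)$. Consider the map on parameters that replaces $\theta_x(a)$ by $\theta_{\sigma x}(\sigma a)$, replaces row $a$ of $U'$ by row $\sigma a$, and leaves $W$ unchanged. This map is orthogonal.

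For each fixed context $c$, the law $\mu(x)p^x_{\pi_c}(y)$ is invariant under $(x,y)\mapsto(\sigma x,\sigma y)$. The map therefore preserves the objective, and so it commutes with gradient flow. It fixes the initialization, and hence the whole trajectory.

Since $\sigma$ is a $K$-cycle, all rows of $U'$ are equal at all times. They also sum to zero, because the gradient of the cross-entropy in the logits sums to zero. Thus $U'\equiv0$, and $(\theta,W)$ follows the flow of the model \eqref{eq:model}. \qed

\end{document}
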